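# Sybil Costs without a Trusted Third Party: Full Decentralization from Independent Cost Fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Power in permissionless blockchains is concentrated in few hands. Kwon et al. traced this to the absence of a *Sybil cost*, an extra cost that arises when several nodes are run by one player instead of by different players. They asked whether such a cost can be imposed without a trusted third party.

We show that it can when operating costs fluctuate independently. In our model, the cost of using a unit of resource is independent across players and rounds. It is learned privately at the start of each epoch and is borne by the one player who runs the node during that epoch. Costs are linear, identities are free, and coalitions of any size may share resources, information and profits.

For every non-constant cost distribution common to the players, we give a protocol under which, with high probability, each rational player runs exactly one node and all nodes have exactly the same power. Each player needs a minimum stake. Apart from this, wealth affects only the epoch length, and only logarithmically.

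For a finite class of cost distributions, let $\ell$ be the largest of their minima and $\mu$ the smallest of their means. If $\ell<\mu$, one node per player can still be enforced, with powers within a constant factor. The Sybil cost of many nodes can then be made arbitrarily close to $\mu-\ell$ per unit of power, and no protocol guarantees more. If $\ell>\mu$, there are populations of every size in which, under any protocol, either one player holds at least a $1-\mu/\ell$ share of the expected power or delegating everything to that player raises total profit.

## 1 Introduction

Bitcoin [1] replaced the central operator of a payment system with an open set of nodes that are paid for the resources they contribute. Anyone may join, but influence follows wealth, and pools concentrate it further. Moving from proof of work to proof of stake changed the resource without changing this pattern.

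Kwon, Liu, Kim, Song and Kim [2] asked whether some incentive system could do better. They called a system fully decentralized when many players run nodes and all have equal power. They found that this state is reachable under a suitable Sybil cost, and argued that it is very unlikely without one. The only source of Sybil costs they knew was a trusted third party (TTP) that manages real identities, and they left open whether there is another. Work from 2026 still cites this question [3], and other recent results on Sybil resistance are negative [4, 5].

This paper gives a positive answer under a condition on operating costs, and shows that a condition of this kind is needed. We let the cost of operating a resource vary over time, independently for different players. A rich player can then imitate the behavior of many small players, but pays more for that behavior than they do.

**Full decentralization.** In our protocol, each node commits to a work schedule for the next epoch. It is paid for the mean of its schedule and charged for the variance. Nodes whose schedules are too correlated are rejected.

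Suppose that costs are independent across players and rounds, that players learn their own costs privately at the start of each epoch, and that a node has one operator per epoch. If the players share any non-constant cost distribution, or have distributions close to it, the protocol can be tuned so that rational play is fully decentralized with high probability (Theorem 4.4). This holds from the first epoch, for far-sighted players, and for every partition of the players into coalitions. The fluctuations may be arbitrarily small, at the price of longer epochs.

**Size of the Sybil cost.** For a finite class of distributions, the deciding quantity is $\mu-\ell$. It is positive when every player at its cheapest is cheaper than every player on average. In that case the protocol keeps all powers within a factor that depends on neither wealth nor the number of players. For many nodes, its Sybil cost per unit of power can be brought arbitrarily close to $\mu-\ell$ (Theorem 4.5).

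**Impossibility.** No permissionless protocol guarantees a larger Sybil cost. When $\ell>\mu$, there are populations in which a protocol that is stable against delegation must give one player a constant share of the expected power. For finitely supported costs, epochs of logarithmic length are also necessary (Theorem 5.1). A common constant unit cost, as in the proof-of-work analysis of [2], gives $\ell=\mu$ and so allows no positive Sybil cost.

Section 6 examines what remains when each assumption is relaxed. Proofs are in the appendices.

## 2 Importance of Sybil Costs

To equalize power, an incentive system must treat small nodes better than large ones, for example by capping rewards. A rich player responds by running many small nodes. A fee per node discourages this, but it also rewards players for merging their nodes. The system therefore needs a charge that depends on who runs the nodes, although it cannot see who does.

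A short argument suggests that this is hopeless. One player can send exactly the messages that $k$ players would have sent, and so collect exactly their rewards.

This argument equates rewards but says nothing about costs. If the protocol lets each node choose when to work, then $k$ players choose $k$ different sets of cheap hours. A single imitator must work in all of them, and most are not cheap for it. The difference is a Sybil cost, and the protocol never needs to detect the imitation.

## 3 System Model

**Consensus protocol.** There are $n$ players. Time is divided into epochs $s=1,2,\dots$, and epoch $s$ has $T_s$ rounds, with $T_1\le T_2\le\cdots$. We drop $s$ when it is clear. For $x,y\in\mathbb R^T$, write

$$\bar x=\frac1T\sum_t x_t,\qquad \langle x,y\rangle=\frac1T\sum_t x_ty_t,\qquad \mathrm{Cov}(x,y)=\langle x,y\rangle-\bar x\bar y,\qquad \sigma(x)^2=\mathrm{Cov}(x,x).$$

Operations such as $x^+=\max(x,0)$ act on each coordinate.

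The *load* of a node is a vector $y\in\mathbb R_{\ge0}^T$, where $y_t$ is the amount of resource it verifiably uses in round $t$. Its *resource power* in the epoch is $\bar y$. As in [2], the *effective power* $EP_i$ of player $i$ is the total resource power of the nodes that $i$ runs.

**Incentive system.** A *permissionless protocol* is any rule, possibly randomized and interactive, whose actions and payments depend only on the messages and loads of nodes. It observes neither costs nor who runs a node. We study incentives only, and assume that the ledger executes the rule and supports sealed commitments.

**Costs.** In each epoch, player $i$ has a cost vector $c_i\in[0,1]^T$, and running load $y$ costs it $\langle c_i,y\rangle$. Costs and payments are averages per round. The profit $\pi_i$ is the payment to the nodes run by $i$ minus their cost. Since costs are linear, the model has no built-in diseconomy of scale. We assume the following.

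- **(A1) Independent costs.** The entries $c_{i,t}$ are independent across players, rounds and epochs. Those of player $i$ have distribution $D_i$.
- **(A2) Private advance knowledge.** A player learns its own cost vector at the start of the epoch. Nobody outside its coalition sees it before schedules are committed.
- **(A3) One operator per node.** During an epoch, a node is run by one player, at that player's costs. Nodes and resources may be handed over freely at the start of an epoch, after costs are known.
- **(A4) Resources.** In every epoch, each player owns at least $\tau>0$ and all players together own at most $N\tau$. Holdings are otherwise arbitrary and may change over time.

The designer chooses the minimum stake $\tau$. Note that $n\le N$. If holdings are fixed and $\tau$ is the smallest, one can take $N\le n/f_0$, where $f_0$ is the poorest-to-richest ratio of [2].

The designer knows a class $\mathcal D$ that contains every $D_i$. The *floor* of a distribution is the minimum of its support. For finite $\mathcal D$, define

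$$\ell=\max_{D\in\mathcal D}\mathrm{floor}(D),\qquad \mu=\min_{D\in\mathcal D}\mathrm{mean}(D).$$

**Coalitions.** The players are partitioned arbitrarily into coalitions, which may be singletons. A coalition $S$ pools its information, resources and profits. It decides how many nodes to create and which member runs each. Its payoff is

$$\sum_s\omega_s\sum_{i\in S}\mathbb E[\pi_{i,s}],\qquad\text{where }\ \omega_s>0\ \text{ and }\ \sum_{s'\ge s}\omega_{s'}\le H\omega_s .$$

Different coalitions may have different weights. We call $H$ the horizon. A discount factor $\gamma$ gives $H=1/(1-\gamma)$.

**Table 1: List of parameters.**

| Notation | Definition |
|---|---|
| $c_i,\ D_i$ | Cost vector and cost distribution of player $i$ |
| $\ell,\ \mu$ | Largest floor and smallest mean in $\mathcal D$ |
| $y,\ \bar y$ | Load and resource power of a node |
| $\tau,\ N\tau$ | Minimum stake and bound on total resources |
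| $T_s,\ H$ | Length of epoch $s$ and horizon |
| $P,\ \phi,\ \rho$ | Price, fee parameter and correlation limit |

## 4 Possibility of Full Decentralization without a TTP

### 4.1 Full Decentralization

We use the strongest case, $\delta=0$, of the definition in [2].

**Definition 4.1.** An epoch is *$(m,\varepsilon,0)$-decentralized* if at least $m$ players have positive effective power and the largest of these powers is at most $1+\varepsilon$ times the smallest. It is *fully decentralized* if this holds with $m=n$ and $\varepsilon=0$.

### 4.2 Incentive System

The protocol $\Pi(P,\phi,\rho)$ has parameters $P,\phi,\rho\in(0,1)$. Each epoch has four steps.

1. **Registration.** Each node locks $\tau$ units of resource and makes a sealed commitment to a schedule $y\in[0,\tau]^T$. The commitments are then opened.
2. **Eligibility.** A node is eligible if
$$R(y):=P\bar y-\frac{\sigma(y)^2}{2\tau}-\frac{\phi\tau}{2}\ \ge\ 0. \tag{1}$$
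3. **Admission.** An eligible node is admitted if the schedule $z$ of every other eligible node satisfies
$$\mathrm{Cov}(y,z)\le\rho\,\sigma(y)\,\sigma(z). \tag{2}$$
4. **Reward.** An admitted node is bound to carry out its schedule and receives $R(y)$. Every other node has zero load and receives nothing.

The *fixed-power version* has one more parameter $a>0$, and eligibility also requires $\bar y=a\tau$. In both versions, rewards lie in $[0,\tau]$ and at most $N$ nodes register. When we count the nodes that a player runs, we count admitted nodes.

We first identify the schedule that a player prefers. In the next lemma, a vector is viewed as a random variable by choosing a coordinate uniformly.

**Lemma 4.2.** *Let $c$ take values in $[0,1]$, with floor below $P$ and mean above $P$. There is a unique $\theta$ with $\mathbb E\min(c,\theta)=P$. It satisfies $P<\theta<1$ and $\Pr[c>\theta]>0$. Put $u=P-\min(c,\theta)$ and $v=\mathbb E u^2$. Then*

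$$\mathbb Eu=0,\qquad P-c=u-(c-\theta)^+,\qquad(\theta-c)^+=u+\theta-P, \tag{3}$$

*and $4\big(\mathbb E(P-c)^+\big)^2\le v\le 1/4$.*

For a cost vector $c$, we call $\tau(\theta-c)^+$ its *ideal schedule*. It works only in rounds that cost less than $\theta$, and works more when the round is cheaper.

**Lemma 4.3.** *Let a player have a cost vector with $\min_t c_t<P<\bar c$. An admitted node with the ideal schedule gives it profit $\frac\tau2(v-\phi)$. Any $k\ge1$ admitted nodes give it profit at most*

$$\frac\tau2\Big[(v-\phi)-(k-1)(\phi-\rho v)\Big]. \tag{4}$$

When $\rho v<\phi<v$, the first node is profitable and each further node lowers the bound. Compared with $k$ different players who have the same $v$ and run admitted ideal schedules, a single player loses at least

$$\tfrac\tau2\,(k-1)(1-\rho)\,v .$$

This is positive for every $k\ge2$. The bound (4) does not depend on the player's wealth or on what anyone else does. It therefore applies to each member of a coalition, whatever resources are delegated to that member.

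### 4.3 Possibility of Full Decentralization

Let $\mathrm{dist}(D,D')=\int_0^1|F_D-F_{D'}|$ be the Wasserstein distance, where $F$ denotes the distribution function. We treat two settings.

- **Similar players.** Fix any distribution $D_0$ on $[0,1]$ that is not a point mass. The class is $\{D:\mathrm{dist}(D,D_0)\le r\}$, and we use the fixed-power version. Appendix B chooses $r>0$ and the parameters from $D_0$ alone. Put $\varepsilon=0$.
- **Dissimilar players.** Fix $P\in(0,1)$ and $\eta\in(0,1)$. The class is
$$\mathcal D(P,\eta)=\{D:\ \mathbb E_D(P-c)^+\ge\eta,\ \ \mathbb E_D\,c\ge P+\eta\}.$$
We use $\Pi(P,\phi,\rho)$ with $\phi=\eta^2/2$ and any $0<\rho\le\eta^2$. Put $1+\varepsilon=4/\eta^2$.

Every finite class with $\ell<\mu$ lies in $\mathcal D(P,\eta)$ for any $P\in(\ell,\mu)$ and small enough $\eta$.

In each setting, Appendix B defines a set of *regular* cost vectors whose complement has exponentially small probability. Under the *reference strategy*, a player with a regular cost vector registers one node with its most profitable eligible schedule, and otherwise stays out.

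A coalition is *rational* if, given the outsiders' strategies, it cannot gain by switching to the reference strategy from some epoch on. This is a weak requirement, and every best response meets it.

**Theorem 4.4.** *Assume (A1)–(A4). In each of the two settings there are constants $K,\kappa>0$, depending only on $D_0$ or on $(\eta,\rho)$, such that the following hold for every partition into coalitions and every epoch $s$.*

1. *Whatever the outsiders do, no strategy of a coalition beats the reference strategy in epoch $s$ by more than $KN\tau\exp(-\kappa T_s)$ per member in expectation.*
2. *Whatever the outsiders do, if coalition $S$ is rational, then every member of $S$ runs exactly one node, except with probability $KH|S|N\exp(-\kappa T_s)$.*
3. *If all coalitions are rational, epoch $s$ is $(n,\varepsilon,0)$-decentralized, except with probability $KHN^2\exp(-\kappa T_s)$.*

*In particular, suppose that all coalitions are rational, $\beta\in(0,1)$, and*

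$$T_s\ge\kappa^{-1}\ln\!\big(2KHN^2s^2/\beta\big).$$

*Then all epochs are $(n,\varepsilon,0)$-decentralized with probability at least $1-\beta$, and all but finitely many are so with probability 1.*

Part 1 says that the intended behavior is optimal up to an exponentially small error, even for the coalition of all players. Part 3 says that every rational outcome is decentralized with high probability, so no choice among equilibria is involved. For similar players, the conclusion is full decentralization. The rich-poor gap, which governs the upper bound in [2], enters here only through $\ln N$. We have not optimized $\kappa$, which is small when the fluctuations are small.

### 4.4 Size of the Sybil Cost

**Theorem 4.5.** *Assume (A1)–(A4). Let $\mathcal D$ be finite with $\ell<\mu$, and let $\zeta>0$. There are parameters allowed in Theorem 4.4 and constants $k_0,K',\kappa'>0$ such that both of the following hold, except with probability $K'n^2\exp(-\kappa'T)$ over the costs of an epoch.*

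1. *If every player registers just its ideal schedule, all are admitted, and each costs its operator at most $\ell+\zeta$ per unit of power.*
2. *Any $d$ players who together run at least $k_0d$ admitted nodes, with any schedules, pay at least $\mu-\zeta$ per unit of power.*

Thus, for many nodes, the Sybil cost is at least $\mu-\ell-2\zeta$ per unit of power. Independent players pay almost the floor, while a player posing as a crowd pays almost the mean.

For example, let costs be uniform on $[0,1]$ and take $P=3/8$. For long epochs, $\theta$ tends to $1/2$. An ideal node then has power $\tau/8$ and costs $1/6$ per unit of power. With a small correlation limit, a player running many nodes pays at least about $1/2$ per unit, three times as much.

## 5 Impossibility beyond the Threshold

### 5.1 Limits for All Permissionless Protocols

**Theorem 5.1.** *Consider any permissionless protocol with finite expected payoffs, in the model of Section 3 with holdings fixed over time. Let $\mathcal D$ be finite, and let $D^\ell,D^\mu\in\mathcal D$ attain $\ell$ and $\mu$.*

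1. *Take any strategy of a coalition whose members have distribution $D^\ell$. One player with distribution $D^\mu$ and the same resources can replace the coalition and reproduce the joint distribution of all messages, loads and payments. Its expected extra cost is at most $\mu-\ell$ per unit of expected power.*
2. *Let $\ell>\mu$. Give player 1 the distribution $D^\mu$ and all other players $D^\ell$. For any strategies and any epoch $s$, put $W_i=\sum_{s'\ge s}\omega_{s'}\mathbb E[EP_{i,s'}]$. Either*
$$W_1\ \ge\ \Big(1-\frac\mu\ell\Big)\sum_iW_i,$$
*or the coalition of all players, with weights $\omega$, strictly gains by having player 1 run every node from epoch $s$ on.*
3. *Let all players have the same distribution, supported on $M$ points. The coalition of all players can replace any strategy by one that has the same total profit in every epoch and uses at most $M^{T_s}$ operators in epoch $s$.*

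Part 1 shows that the rate in Theorem 4.5 is optimal.

Part 2 shows a sharp change at $\ell=\mu$. When $\ell<\mu$, Theorem 4.4 with failure probability at most $1/(2N)$ gives each player an $O(1/n)$ share of the expected power. When $\ell>\mu$, one player keeps a constant share for every $n$. In particular, for that population, a system that resists delegation and is almost surely $(m,\varepsilon,0)$-decentralized from some fixed epoch on must have

$$m\le(1+\varepsilon)\,\frac{\ell}{\ell-\mu}.$$

Part 3 shows that, for $M\ge2$, forcing $n$ operators requires $T\ge\log_M n$. For a common constant cost, $M=1$ and one operator always suffices. For other classes with $\ell=\mu$, Part 1 applies, but we do not decide whether decentralization is possible.

### 5.2 Intuition and Implication

The price $P$ lies between a player's cheapest cost and its average cost. Working around the clock therefore loses money at any scale. Profit comes only from concentrating work in cheap rounds, which creates variance. The charge for variance is quadratic in scale while the gain is linear, so the best scale is finite and unrelated to wealth.

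A player could divide the variance charge by $k$ by splitting its schedule into $k$ equal parts. Those parts would be perfectly correlated, so they would be rejected. Among admitted nodes, the total variance is at most $1+\rho(k-1)$ times the sum of the individual variances, and the resulting saving is smaller than the extra fees.

Merging does not help either. Each player's cheap rounds are a separate source of profit, and a coalition gives up that profit whenever a member stops running a node.

### 5.3 Question and Answer

**[Q1] "Can a rich player randomize its schedules so that they look independent?"** Yes, and such schedules can pass the test. Lemma 4.3 covers every set of schedules that passes. The player loses because those schedules do not follow its own costs.

**[Q2] "Can an attacker get honest nodes rejected?"** To do so, it must guess a schedule that depends on another player's private costs. Parts 1 and 2 of Theorem 4.4 allow arbitrary outsiders, including ones who ignore profit.

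**[Q3] "What if one owner has many sites, or hires many operators?"** An owner of $d$ sites with independent costs is a coalition of $d$ players in our model, and it runs $d$ nodes. No protocol can treat it differently, since it has the same strategies and payoffs. Our guarantee, like the notion of effective power in [2], concerns who runs the nodes. It does not concern who finances or instructs the operators. Systems that verify personhood have the same limitation [6].

**[Q4] "Does this contradict the impossibility theorem of Kwon et al.?"** No. That theorem assumes that the Sybil cost is zero. We show that this assumption does not follow from the absence of a TTP.

## 6 Discussion

### 6.1 Relaxation of Independence

Lemma 4.3 is deterministic, so it gives a guarantee for correlated costs too. Take any cost vectors with $\min_t c_{i,t}<P<\bar c_i$ and $\rho v_i<\phi<v_i$, whose ideal schedules satisfy (2) pairwise. Under $\Pi(P,\phi,\rho)$, registering these schedules gives every player its largest possible profit at once. Hence no coalition can improve on this outcome, and every outcome that maximizes total profit has one node per player.

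If the $v_i$ are equal, a suitable $\phi$ exists for every $\rho<1$. It is then enough that no two ideal schedules are perfectly correlated.

### 6.2 Relaxation of Advance Knowledge

If players act individually, neither long epochs nor advance knowledge is needed. Let each epoch be one round. Before its operator learns the cost, node $j$ seals a *baseline* $b_j$. After costs are privately learned, the nodes simultaneously choose loads $y_j$. Both numbers lie between zero and the node's resources. Node $j$ receives

$$Py_j-\frac1{2\tau}(y_j-b_j)\sum_{j'}(y_{j'}-b_{j'}), \tag{5}$$

where the sum is over all nodes. This payment may be negative.

**Theorem 6.1.** *Assume (A1) and (A4), and let $\mathrm{floor}(D_i)<P<\mathrm{mean}(D_i)$ for every $i$. Let $\theta_i$ be given by Lemma 4.2 for $D_i$. Suppose that players act individually and have common weights $\omega$. Under (5), the repeated game has a Nash equilibrium. In every Nash equilibrium, the total load of player $i$ is almost surely $\tau(\theta_i-c_i)^+$ in every round.*

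By the law of large numbers, the time-averaged power of player $i$ converges almost surely to $\tau(\theta_i-P)$. This does not depend on wealth, and it is equal for players with the same distribution. Unlike Theorem 4.4, this result does not cover coalitions that share cost information.

### 6.3 Relaxation of the Single Operator

Assumption (A3) rules out subcontracting a node's work round by round. A pool that can always use its cheapest member acts as one player whose cost is the minimum of its members' costs.

If $D$ is not a point mass, the minimum of any fixed number of independent draws has the same floor as $D$ and a mean above that floor. Thus, for a common distribution $D$ and any fixed bound on the size of such pools, Theorem 4.4 applies with the pools as dissimilar players.

As pools grow without bound, their mean cost tends to the floor, and the Sybil cost vanishes by Theorem 5.1. Some limit on subcontracting is therefore necessary. Non-outsourceable puzzles [7] are a candidate for providing it, but we do not prove that they do.

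## 7 Related Work

**Impossibility.** Douceur [8] showed that open systems cannot in general prevent multiple identities. Chen, Papadimitriou and Roughgarden [9] and Leshno and Strack [10] characterized proportional rewards by resistance to splitting and merging. Mazorra and Della Penna [11] showed that a prior-free Sybil-proof rule can share only an $n2^{1-n}$ fraction of a fixed reward among $n$ players. Pan et al. [4] showed that the second-price auction is the only non-wasteful, symmetric, truthful and Sybil-proof mechanism for single-parameter types. Bennett et al. [5] showed that splitting makes concave voting rules linear in wealth. These results do not use player-specific costs over many rounds, which are the source of our Sybil cost.

**Analysis.** In the mining contest studied by Arnosti and Weinberg [12], equal costs give equal shares at the Nash equilibrium, but miners can gain by merging. They also showed that a cost advantage forces a proportional market share. Part 2 of Theorem 5.1 is an analogue of that bound for all protocols when delegation is allowed. Li, Wang and Cartlidge [13] characterize a family of Sybil-proof contests and leave coalitions aside. Maleki et al. [14] bound the gross cost of sustained influence, whereas we study the difference between one player's cost and that of many.

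**Solutions.** The closest earlier idea is Buterin's proposal to penalize correlated validator failures [15], developed in EIP-7716 [16]. The observation that nodes with one operator are correlated, and that a protocol can charge for this, comes from there. The payment (5) is similar in form, and also resembles imbalance settlement in electricity markets. Those proposals rely on failures being correlated by accident. Our nodes choose their schedules, and we bound the profit of every way of imitating independence.

Testing many reports against their expected joint statistics goes back at least to Jackson and Sonnenschein [17], where identities are known. Brünjes et al. [18] cap the rewards of stake pools and use pledged stake to discourage Sybils. Andersen and Conitzer [19] seek tests that one human cannot pass twice at once. Zhang and Bojja Venkatakrishnan [3] redefine decentralization in terms of collaboration. To our knowledge, none of these gives a Sybil cost without a TTP together with a decentralization guarantee against coalitions.

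## 8 Conclusion and Direction

Under (A1)–(A4), independent fluctuations in operating costs can replace a TTP as the source of Sybil costs. For players with similar cost distributions, any fluctuation is enough for full decentralization. For a finite class with $\ell<\mu$, the best Sybil cost per unit of power is $\mu-\ell$ in the limit of many nodes. When $\ell>\mu$, no protocol can guarantee vanishing shares against delegation.

Two directions remain. One is to enforce (A3) cryptographically. The other is to learn a suitable price $P$ from strategic players when the cost class is unknown.

## Appendix

We use two published inequalities.

- **Hoeffding [20].** A sum of independent random variables with ranges of lengths $L_t$ exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/\sum_tL_t^2)$. The same bound holds for the lower tail.
- **Dvoretzky–Kiefer–Wolfowitz [21].** The empirical distribution function of $T$ i.i.d. samples differs from the true one by more than $x$ somewhere with probability at most $2\exp(-2x^2T)$.

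### A Proofs of Lemmas 4.2 and 4.3

**Proof of Lemma 4.2.** Let $c_{\max}\le1$ be the maximum of the support of $c$. The function $x\mapsto\mathbb E\min(c,x)$ is continuous, and it is strictly increasing for $x\le c_{\max}$. At $x=P$ it is below $P$, because the floor is below $P$. For $x\ge c_{\max}$ it equals $\mathbb Ec>P$. Hence $\theta$ exists, is unique, and lies in $(P,c_{\max})$. The identities (3) follow from the definitions.

Since $\theta>P$, we have $u^+=(P-c)^+$. Together with $\mathbb Eu=0$, this gives

$$\sqrt v\ge\mathbb E|u|=2\,\mathbb E(P-c)^+ .$$

Finally, $u$ has mean zero and takes values in an interval of length at most 1, so $v\le1/4$. ∎

**Proof of Lemma 4.3.** Let $y=\tau(\theta-c)^+$. It vanishes wherever $(c-\theta)^+>0$. So (3) gives $\langle P-c,y\rangle=\langle u,y\rangle=\tau v$ and $\sigma(y)^2=\tau^2v$. Its profit is $\tau v-\tau v/2-\phi\tau/2$, as claimed.

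Now let $y_1,\dots,y_k$ be admitted. Put $Y=\sum_jy_j$, $\sigma_j=\sigma(y_j)$ and $\Lambda=1+\rho(k-1)$. By (2) and $2\sigma_j\sigma_{j'}\le\sigma_j^2+\sigma_{j'}^2$,

$$\sigma(Y)^2\le\sum_j\sigma_j^2+\rho\sum_{j\ne j'}\sigma_j\sigma_{j'}\le\Lambda\sum_j\sigma_j^2. \tag{6}$$

Since $Y\ge0$, (3) and the Cauchy–Schwarz inequality give

$$\langle P-c,Y\rangle\le\langle u,Y\rangle=\mathrm{Cov}(u,Y)\le\sqrt v\,\sigma(Y).$$

The profit is therefore at most

$$\sqrt v\,\sigma(Y)-\frac{\sigma(Y)^2}{2\tau\Lambda}-\frac{k\phi\tau}2\ \le\ \frac\tau2(\Lambda v-k\phi).$$

The right-hand side equals (4). ∎

### B Proof of Theorem 4.4

We first construct the regular cost vectors. We then bound the probability of rejection, and finally compare an arbitrary strategy with the reference strategy.

**Lemma B.1.** *In each setting there are constants $g,\lambda\in(0,1]$ and $\kappa_0>0$, and for every $T$ a set of regular vectors, with the following properties.*

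1. *For every distribution in the class, the cost vector is irregular with probability at most $2\exp(-\kappa_0T)$.*
2. *For regular $c$, a most profitable eligible schedule has the form $y^*=\tau(\vartheta-c)^+$ with $\vartheta\in[0,1]$, and $\sigma(y^*)\ge\lambda\tau$.*
3. *For regular $c$, let $\pi^*(c)$ be the profit of $y^*$. Running no node, or at least two nodes, gives profit at most $\pi^*(c)-g\tau$.*

**Proof for dissimilar players.** Call $c$ regular if $\overline{(P-c)^+}\ge\eta/2$ and $\bar c\ge P+\eta/2$. Hoeffding's inequality gives Property 1 with $\kappa_0=\eta^2/2$.

For regular $c$, Lemma 4.2 gives $\eta^2\le v\le1/4$. Hence

$$v-\phi\ge\eta^2/2,\qquad\phi-\rho v\ge\eta^2/4 .$$

The ideal schedule lies in $[0,\tau]^T$. It has positive profit and costs are nonnegative, so it is eligible. Lemma 4.3 now gives Properties 2 and 3 with $\vartheta=\theta$, $\lambda=\eta$ and $g=\eta^2/8$.

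**Proof for similar players.** Choose $P$ strictly between the floor and the mean of $D_0$. Let $\theta_0$ and $v_0>0$ be given by Lemma 4.2, and set

$$\rho=\tfrac12,\qquad\phi=\tfrac34v_0,\qquad a=\theta_0-P .$$

For a distribution $Q$ on $[0,1]$, let $h_Q(x)=\mathbb E_Q(x-c)^+$, so that $\mathbb E_Q\min(c,x)=x-h_Q(x)$. Let $\vartheta_Q$ be the unique solution of $h_Q(x)=a$. By (3), $\vartheta_{D_0}=\theta_0$. With $X=(\vartheta_Q-c)^+$, define

$$w_Q=\mathrm{Var}_Q(X),\qquad\psi_Q=\mathbb E_Q[(P-c)X]-\frac{w_Q}2-\frac\phi2 .$$

We claim that these quantities are continuous at $D_0$. The expectation of an $L$-Lipschitz function changes by at most $L\cdot\mathrm{dist}(Q,D_0)$ when $D_0$ is replaced by $Q$. Thus $h_Q\to h_{D_0}$ uniformly as $Q\to D_0$. For $Q$ near $D_0$, it follows that $h_Q(P)>0$ and $\mathrm{mean}(Q)>P$, so Lemma 4.2 defines $\theta_Q$ and $v_Q$.

The point $\theta_0$ lies strictly between the endpoints of the support of $D_0$. Hence both $h_{D_0}(x)$ and $x-h_{D_0}(x)$ are strictly increasing near $\theta_0$. Therefore $\vartheta_Q\to\theta_0$ and $\theta_Q\to\theta_0$. The integrands defining $v_Q$, $w_Q$ and $\psi_Q$ are Lipschitz jointly in the cost and the threshold, so

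$$v_Q\to v_0,\qquad w_Q\to v_0,\qquad\psi_Q\to\frac{v_0-\phi}2=\frac{v_0}8 .$$

Choose $r>0$ such that every $Q$ within distance $2r$ of $D_0$ satisfies the hypothesis of Lemma 4.2 and

$$\vartheta_Q\in[0,1],\qquad v_Q\le\tfrac{25}{24}v_0,\qquad w_Q\ge\tfrac14v_0,\qquad\psi_Q\ge\tfrac3{32}v_0 .$$

Call $c$ regular if its empirical distribution $Q$ is within $2r$ of $D_0$. On $[0,1]$, the distance $\mathrm{dist}$ is at most the largest difference between the distribution functions. So the Dvoretzky–Kiefer–Wolfowitz inequality gives Property 1 with $\kappa_0=2r^2$.

Let $c$ be regular. On schedules with $\bar y=a\tau$, the profit equals

$$\langle\vartheta_Q-c,y\rangle-\frac{\langle y,y\rangle}{2\tau}$$

plus a term that does not depend on $y$. Over $y\ge0$, this is maximized coordinate by coordinate at $y^*=\tau(\vartheta_Q-c)^+$. This schedule lies in $[0,\tau]^T$, has mean $a\tau$, and has profit $\tau\psi_Q\ge3\tau v_0/32>0$. It is therefore eligible, and Property 2 holds with $\lambda=\sqrt{v_0}/2$.

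By Lemma 4.3, $k\ge2$ nodes give at most

$$\frac\tau2\Big(\frac{k+1}2v_Q-\frac{3k}4v_0\Big)\le\frac{\tau v_0}{96}(25-11k)\le\frac{\tau v_0}{32}.$$

Running no node gives zero. Property 3 follows with $g=v_0/16$. ∎

**Lemma B.2.** *Let $c\in[0,1]^T$ have i.i.d. entries, let $z\in\mathbb R^T$ be fixed, and let $0<\xi\le1$. Then*

$$\Pr\Big[\exists\,\vartheta\in[0,1]:\ \mathrm{Cov}\big((\vartheta-c)^+,z\big)>\xi\,\sigma(z)\Big]\le\frac3\xi\exp(-\xi^2T/2).$$

**Proof.** The event is empty if $\sigma(z)=0$, so assume $\sigma(z)>0$. For fixed $\vartheta$, the covariance equals

$$\sum_t\frac{z_t-\bar z}T\,(\vartheta-c_t)^+ .$$

It has mean zero, because the coefficients sum to zero and the entries are identically distributed. The terms are independent, and their squared ranges sum to at most $\sigma(z)^2/T$. By Hoeffding's inequality, the covariance exceeds $\xi\sigma(z)/2$ with probability at most $\exp(-\xi^2T/2)$.

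Apply this to the multiples of $\xi/2$ in $[0,1]$, of which there are at most $3/\xi$. Every $\vartheta\in[0,1]$ is within $\xi/2$ of one of them. Moving $\vartheta$ by that much changes each entry of $(\vartheta-c)^+$ by at most $\xi/2$. By Cauchy–Schwarz, it changes the covariance by at most $\xi\sigma(z)/2$. ∎

**Proof of the theorem.** Put

$$\xi=\rho\lambda,\qquad\kappa=\min(\kappa_0,\xi^2/2),\qquad p_s=\frac3\xi\exp(-\kappa T_s),\qquad K=\frac9{g\xi}.$$

The sequence $p_s$ is nonincreasing, and it bounds the probabilities in both lemmas.

Let $\pi^*_{i,s}$ equal $\pi^*(c)$ if the cost vector $c$ of player $i$ in epoch $s$ is regular, and zero otherwise. It lies in $[0,\tau]$, and its distribution does not depend on any strategy. Let $B_{i,s}$ be the event that $i$ does not run exactly one node in epoch $s$.

*Upper bound for every strategy.* For regular costs we apply Lemma B.1. For irregular costs, the profit is at most $N\tau$. So in all cases

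$$\pi_{i,s}\le\pi^*_{i,s}-g\tau\,\mathbf 1[B_{i,s}]+(N+1)\tau\,\mathbf 1[\text{irregular}].$$

Taking expectations,

$$\mathbb E\pi_{i,s}\le\mathbb E\pi^*_{i,s}-g\tau\Pr[B_{i,s}]+2N\tau p_s. \tag{7}$$

*Lower bound for the reference strategy.* Suppose that the coalition of $i$ uses the reference strategy in epoch $s$. The schedules of all other nodes are then independent of the current cost vector of $i$. For outsiders this follows from (A1), (A2) and sealed commitments. The other members use only their own costs.

Condition on these schedules, of which there are at most $N$. If the cost vector of $i$ is regular and its node is rejected, one of these schedules $z$ satisfies

$$\mathrm{Cov}(y^*,z)>\rho\,\sigma(y^*)\sigma(z)\ge\tau\xi\,\sigma(z).$$

By Lemma B.2 and a union bound, this has probability at most $Np_s$. A rejected node earns zero. Hence, after any earlier play and against any outsiders,

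$$\mathbb E\pi^{\mathrm{ref}}_{i,s}\ge\mathbb E\pi^*_{i,s}-N\tau p_s. \tag{8}$$

*Part 1.* Subtracting (8) from (7) bounds the gain per member by $3N\tau p_s\le KN\tau\exp(-\kappa T_s)$.

*Part 2.* Let $S$ be rational. Switching to the reference strategy from epoch $s$ leaves earlier profits unchanged and does not increase the payoff of $S$. Apply (7) to the actual play and (8) to the play after the switch. This gives

$$0\le\sum_{s'\ge s}\omega_{s'}\sum_{i\in S}\Big(3N\tau p_{s'}-g\tau\Pr[B_{i,s'}]\Big).$$

Drop the negative terms with $s'>s$. Then use $p_{s'}\le p_s$ and $\sum_{s'\ge s}\omega_{s'}\le H\omega_s$. We obtain

$$\sum_{i\in S}\Pr[B_{i,s}]\le\frac{3H|S|Np_s}g=KH|S|N\exp(-\kappa T_s).$$

*Part 3.* Sum over the coalitions and use $n\le N$. Except with probability $KHN^2\exp(-\kappa T_s)$, every player runs exactly one node. For similar players, every such node has power $a\tau$. For dissimilar players, (1) gives $\eta^2\tau/4\le\bar y\le\tau$, so the ratio of any two powers is at most $4/\eta^2$.

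Finally, the stated epoch lengths make the failure probability of epoch $s$ at most $\beta/(2s^2)$. These bounds sum to less than $\beta$. A union bound and the Borel–Cantelli lemma complete the proof. ∎

### C Proof of Theorem 4.5

Choose $P$ with $\ell<P<\min(\mu,\ell+\zeta)$, and choose $\eta$ with $\mathcal D\subseteq\mathcal D(P,\eta)$. Set

$$\phi=\frac{\eta^2}2,\qquad\rho=\min\Big(\eta^2,\frac{\phi\zeta^2}2\Big),\qquad k_0=\Big\lceil\frac2{\phi\zeta^2}\Big\rceil .$$

Consider the event that all cost vectors are regular, all pairs of ideal schedules satisfy (2), and $\bar c_i\ge\mu-\zeta/2$ for all $i$. By Lemmas B.1 and B.2 and Hoeffding's inequality, it fails with probability at most $K'n^2\exp(-\kappa'T)$ for suitable constants. We work on this event.

*Part 1.* All ideal schedules are admitted and profitable. Each therefore costs less than its reward, which is at most $P\bar y\le(\ell+\zeta)\bar y$.

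*Part 2.* Suppose that $d$ players run $k\ge k_0d$ admitted nodes of total power $A$. Let player $i$ run $k_i$ of them, with total load $Y_i$, and let $V_i$ be the sum of the variances of their schedules. Put $V=\sum_iV_i$. By (6) and Cauchy–Schwarz,

$$\sum_i\sigma(Y_i)\le\sum_i\sqrt{(1+\rho k_i)V_i}\le\sqrt{(d+\rho k)V}.$$

Summing (1) over the nodes and using the arithmetic-geometric mean inequality gives

$$A\ge PA\ge\frac V{2\tau}+\frac{k\phi\tau}2\ge\sqrt{k\phi V}.$$

Combining the two bounds,

$$\sum_i\sigma(Y_i)\le A\sqrt{\frac{\rho+d/k}{\phi}}\le\zeta A .$$

Since $\sigma(c_i)\le1/2$, the total cost is

$$\sum_i\Big(\bar c_i\bar Y_i+\mathrm{Cov}(c_i,Y_i)\Big)\ge\Big(\mu-\frac\zeta2\Big)A-\frac12\sum_i\sigma(Y_i)\ge(\mu-\zeta)A .\qquad∎$$

### D Proof of Theorem 5.1

*Part 1.* The single player draws fictitious cost vectors for all members of the coalition. It runs the coalition's strategy on these vectors and operates every resulting node itself. The protocol and the outsiders see the same distribution of messages and loads as before, so the distribution of payments is also unchanged.

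The loads are independent of the player's true costs, which it never uses. Its expected cost in each epoch is therefore $\mu$ times the expected power. The original members paid at least $\ell$ for each unit of load, so the difference is at most $\mu-\ell$ per unit.

*Part 2.* Let $W=\sum_iW_i$. From epoch $s$ on, player 1 takes over all nodes, resources and private histories. It continues the original strategies on fictitious costs drawn for every player, including itself. Expected payments are unchanged.

As in Part 1, the weighted expected cost from epoch $s$ on becomes $\mu W$. Originally it was at least $\ell(W-W_1)$. The coalition thus gains at least

$$\ell(W-W_1)-\mu W,$$

which is positive whenever $W_1<(1-\mu/\ell)W$.

*Part 3.* There are at most $M^{T_s}$ possible cost vectors in epoch $s$. At the start of the epoch, group the players by cost vector. Let one player in each group run all the nodes of that group, exactly as they would have been run. Messages, loads, payments and total cost are unchanged. ∎

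### E Proof of Theorem 6.1

Fix a round, and condition on everything that happened earlier, including private random choices. Let $y_i$ and $b_i$ be the total load and total baseline of player $i$. Put $z_i=y_i-b_i$ and $m_i=\mathbb Ez_i$.

By (5), the total payment to $i$ depends only on the players' totals. The triples $(b_i,c_i,y_i)$ are conditionally independent across players, so

$$\mathbb E\pi_i=\mathbb E[(P-c_i)y_i]-\frac1{2\tau}\Big(\mathrm{Var}\,z_i+m_i\sum_{i'}m_{i'}\Big).$$

Let $u_i$ and $v_i$ be given by Lemma 4.2 for $D_i$. The baseline is independent of $c_i$ and $\mathbb Eu_i=0$, so $\mathbb E[u_iy_i]=\mathbb E[u_iz_i]$. Using (3) and completing the square,

$$\mathbb E\pi_i=\frac{\tau v_i}2-L_i-\frac{m_i}{2\tau}\sum_{i'}m_{i'},\qquad L_i:=\frac{\mathrm{Var}(z_i-\tau u_i)}{2\tau}+\mathbb E\big[(c_i-\theta_i)^+y_i\big]\ge0. \tag{9}$$

Consider the strategy $b_i=\tau(\theta_i-P)$, $y_i=\tau(\theta_i-c_i)^+$. It is feasible by (A4). It has $z_i=\tau u_i$, so $m_i=L_i=0$. It therefore earns $\tau v_i/2$ per round in expectation, whatever the others do. If all other players use it, (9) shows that no strategy of $i$ earns more. Hence these strategies form a Nash equilibrium.

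In any Nash equilibrium, each player earns at least the weighted sum of this guarantee. On the other hand, summing (9) over the players gives

$$\sum_i\frac{\tau v_i}2-\sum_iL_i-\frac1{2\tau}\Big(\sum_im_i\Big)^2$$

in each round. Since the weights are common and positive, every $L_i$ vanishes almost surely in every round.

If $L_i=0$, then $y_i=b_i+m_i+\tau u_i$ almost surely, and $y_i=0$ on the event $c_i>\theta_i$. This event has positive probability and is independent of $b_i$, and on it $u_i=P-\theta_i$. It follows that $b_i+m_i=\tau(\theta_i-P)$ almost surely. By (3), $y_i=\tau(\theta_i-c_i)^+$. ∎
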